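# Verifying Tensor Incoherence from Incomplete and Corrupted Observations: A Posteriori Error Bounds and Efficient Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recovery guarantees for incomplete or corrupted tensors assume that the unknown tensor is incoherent. Fang, Wei and Zhang asked whether this assumption can be verified from the observations. We show that it can be when the rank is known, and that it cannot be without side information. Theoretically, we move incoherence from the unknown tensor to the estimate. For every underlying tensor, with high probability, every incoherent estimate of the correct rank that passes a residual test is accurate. This holds without sample splitting, at a sampling rate that is optimal up to logarithms, and for every corruption rate below 1/2. Algorithmically, we give two semidefinite tests that certify the output of any recovery method in explicit parameter ranges. Lower bounds on the sampling rate, corruption rate, noise level and computational range complement these results.

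**Keywords:** tensor incoherence; tensor principal component pursuit; a posteriori error bound; tensor SVD

## 1. Introduction

Tensor data collected by sensors often have missing entries, gross errors and noise. A standard model is

$$M=B\odot(L_0+S_0+E_0),\tag{1}$$

where $L_0$ is the signal, $B$ is a sampling mask, $S_0$ is sparse and $E_0$ is small. Methods based on the tensor singular value decomposition (t-SVD) recover $L_0$ when it has low rank and satisfies a tensor incoherence condition (TIC) [1–4].

The TIC concerns the singular vectors of the very tensor that is unknown. A user who obtains a plausible output therefore cannot tell whether the guarantee applies. Fang, Wei and Zhang [1, Section 6] posed the problem of verifying the TIC from incomplete or corrupted observations.

A verifier must behave correctly on tensors that violate the condition. Their unobserved entries can be arbitrarily large, so the usual concentration arguments fail. The estimate also depends on the same sample that is used to check it.

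Our main result overcomes both difficulties. Suppose there are no corruptions and each entry is observed with probability $p$. For **every** fixed $L_0$, with high probability,

$$\frac1p\|B\odot(L_0-\hat L)\|_F^2\ \ge\ \frac12\min\{\|L_0-\hat L\|_F^2,\ \nu\,\sigma(\hat L)^2\}\tag{2}$$

holds simultaneously for **all** nonzero $\hat L$ whose average rank is at least that of $L_0$ and whose leverage scores are at most $\nu\asymp p/\log^4(n_1n_2n_3)$. Here $\sigma(\hat L)$ is the smallest nonzero singular value. Apart from the rank comparison, every hypothesis can be checked on $\hat L$. We extend (2) to all corruption rates below 1/2 and derive tests for the TIC. To our knowledge, these results are also new for matrices.

Section 2 gives preliminaries and related works. Section 3 states the theoretical guarantee, Section 4 gives the algorithms, and Section 5 gives the lower bounds. Section 6 concludes. Proofs are in the appendix.

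## 2. Preliminaries and Related Works

**Notations.** Data tensors are real and of size $n_1\times n_2\times n_3$. Put $N=n_1n_2n_3$, $n=\max\{n_1,n_2\}$ and $\ell=\log(eN)$. A *row* is a horizontal slice and a *column* is a lateral slice. Their largest Frobenius norms are $\|X\|_{\rm row}$ and $\|X\|_{\rm col}$. The all-ones tensor is $\mathbf 1$, and $\odot$ is the entrywise product. For vectors $a,b$, the tensor $aXb$ has entries $a_iX_{ijk}b_j$. Constants $c,C$ are absolute unless they carry a subscript.

### 2.1. Tensor Singular Value Decomposition

We identify a tensor with its block circulant matrix [5]. The t-product is then the matrix product, written by juxtaposition. Spectral projectors, pseudoinverses and polar factors of block circulant matrices are again block circulant.

We write $\operatorname{tr}$ for the matrix trace divided by $n_3$, so that $\|X\|_F^2=\operatorname{tr}(X^\top X)$. The tubal nuclear norm $\|X\|_{\rm TNN}$ and the average rank $r_a(X)$ are the matrix nuclear norm and rank, each divided by $n_3$. The largest and smallest nonzero singular values are $\|X\|_{\rm sp}$ and $\sigma(X)$.

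**Definition 1** (Leverage). Let $U\Sigma V^\top$ be a compact SVD of the block circulant matrix of $X$. Set

$$P_X=UU^\top,\quad Q_X=VV^\top,\quad O_X=UV^\top,\quad \nu(X)=\max\{\|O_X\|_{\rm row}^2,\|O_X\|_{\rm col}^2\}.$$

For a projector $P$, write $P^\perp=I-P$. If all Fourier slices of $X$ have rank $r$, then $r_a(X)=r$, and the TIC of [1] reads

$$\|O_X\|_{\rm row}^2\le\frac{\mu r}{n_1n_3},\qquad \|O_X\|_{\rm col}^2\le\frac{\mu r}{n_2n_3},\qquad \|O_X\|_\infty^2\le\frac{\mu r}{n_1n_2n_3}.\tag{3}$$

For unequal slice ranks, the singular tensors of the skinny t-SVD are not determined by $X$, and we take (3) as the definition.

### 2.2. Related Works

Exact recovery theorems for matrices and tensors assume incoherence of the truth [2–4,6], including the recent order-optimal completion theorem [7]. So does recent uncertainty quantification for tubal completion [8]. Restricted strong convexity [9] and honest confidence sets [10] instead assume a bound on the entries of the truth.

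Mohri and Talwalkar [11] showed that coherence cannot be estimated from a column sample in the worst case. Singer and Cucuringu [12] and Pimentel-Alarcón et al. [13] give uniqueness and validation criteria for generic matrices. Generic statements do not cover every coherent alternative. Kelner et al. [14] complete most rows and columns of an arbitrary low-rank matrix, and assume regularity of the truth to complete the rest. Chen [15] related the joint incoherence condition to planted clique, and Theorem 5(V) adapts his reduction. The idea of pairing an estimator with a test of its assumptions follows [16].

Our proof uses several earlier ideas:

- rescaling exceptional rows [17,18];
- degree-weighted trace norm estimates [19];
- passing from Rademacher averages to uniform covers [20];
- proving restricted isometry one magnitude level at a time [21];
- bounding entrywise products through a spectral gap [22].

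The new ingredients are a structure lemma for differences with only one incoherent endpoint (Lemma A2), and a complexity bound that lets this endpoint depend on the data (Lemma A3).

## 3. Theoretical Guarantee for Verifying Incoherence

### 3.1. The Observation Model and Clipped Differences

**Assumption 1.** In (1), $L_0$ is an arbitrary fixed tensor. The tensors $B$ and $\Omega$ are independent, with i.i.d. Bernoulli$(p)$ and Bernoulli$(\rho)$ entries, where $0\le\rho<1/2$. The tensor $S_0$ vanishes wherever $\Omega$ does, and $\|B\odot E_0\|_F\le\delta$. Otherwise $S_0$ and $E_0$ are arbitrary and may depend on $B$ and $\Omega$. The numbers $p,\rho,\delta$ are known.

Throughout Sections 3 and 4, we make Assumption 1 and fix

$$0<\eta\le\frac{1-2\rho}{8},\qquad 0<\nu\le\frac{c_\eta\,p}{\ell^4},\tag{4}$$

where $c_\eta>0$ is sufficiently small and depends only on $\eta$. For an entrywise nonnegative $W$, put

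$$\langle X,Y\rangle_W=p^{-1}\langle W,X\odot Y\rangle,\qquad \|X\|_W^2=\langle X,X\rangle_W.$$

Sampling need not preserve the norm of $L_0-\hat L$, which may have a huge unobserved entry. We therefore shrink its heavy rows and columns.

**Lemma 1** (Clipping). *Let $0<t\le\|\Delta\|_F$. There are $a\in(0,1]^{n_1}$ and $b\in(0,1]^{n_2}$ such that every row and column of $D=a\Delta b$ has norm at most $t$, with equality for the rows in $I=\{i:a_i<1\}$ and the columns in $J=\{j:b_j<1\}$. With $d=\|D\|_F$,*

$$d\ge t,\qquad |I|,|J|\le d^2/t^2.$$

*If $t=\|\Delta\|_F$, then $I=J=\emptyset$.*

We fix one such clipping for each $(\Delta,t)$.

**Definition 2** (Admissible triple). A triple $(H,L,t)$ with $H\ne0$ is *admissible* if

$$\nu(H)\le\nu,\qquad 0<t\le\min\{\|L-H\|_F,\sqrt\nu\,\sigma(H)\},\qquad r_a(L)-r_a(H)\le\nu d^2/t^2.$$

Here $D$ is the clipping of $L-H$ at level $t$, and $d=\|D\|_F$. We also write $D_\perp=P_H^\perp DQ_H^\perp$.

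The last condition is automatic when $r_a(L)\le r_a(H)$. No incoherence or norm bound is imposed on $L$.

### 3.2. Theorems for Verification

**Theorem 1** (Isometry for clipped differences). *With probability at least $1-N^{-10}$, the following holds for every admissible triple with $L=L_0$ or $H=L_0$. For all $X=uD+vD_\perp$ with $|u|+|v|\le1$,*

$$\big|\|X\|_B^2-\|X\|_F^2\big|\le\eta d^2,\qquad \big|\|X\|_{B\odot\Omega}^2-\rho\|X\|_F^2\big|\le\eta d^2.\tag{5}$$

Taking $H=\hat L$, $L=L_0$ and the largest allowed $t$ gives (2).

With corruptions, the verifier must discard some observations. It does so through weights $0\le W\le B$, which leave the residual

$$\operatorname{res}(W)=\|\sqrt{B-W}\odot(M-\hat L)\|_F,$$

where the square root is entrywise.

**Definition 3** (Certificate). Let $\hat L\ne0$ and $\nu(\hat L)\le\nu$. The weights $W$ are a *certificate for $\hat L$ with radius*

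$$\varepsilon=\frac{2(\operatorname{res}(W)+\delta)}{\sqrt{(1-2\rho)p}}\tag{6}$$

if $\varepsilon<\sqrt\nu\,\sigma(\hat L)$ and

$$\|D\|_W^2\le d^2/2\quad\text{for every admissible triple }(\hat L,L,t).\tag{7}$$

This definition does not involve $L_0$.

**Theorem 2** (Verification). *On the event of Theorem 1, the following statements hold.*

(I). *If $\hat L$ has a certificate with radius $\varepsilon$ and $r_a(L_0)\le r_a(\hat L)$, then*

$$\|L_0-\hat L\|_F\le\varepsilon,\qquad \|O_{L_0}-O_{\hat L}\|_F\le2\varepsilon/\sigma(\hat L).\tag{8}$$

(II). *If $\hat L$ has a certificate with radius $\varepsilon$ and $x=r_a(L_0)-r_a(\hat L)>0$, then deleting at most $x/\nu$ rows and $x/\nu$ columns of $L_0-\hat L$ leaves Frobenius norm at most $\varepsilon\max\{1,\sqrt{x/\nu}\}$.*

(III). *If $L_0\neq0$, $\nu(L_0)\le\nu$ and $4\delta<\sqrt{(1-2\rho)p\nu}\,\sigma(L_0)$, then $L_0$ has a certificate with radius at most $4\delta/\sqrt{(1-2\rho)p}$.*

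**Remark 1.** Theorem 2 answers the question of [1] as follows.

- (I). Each norm in (3) is at most the Frobenius norm. Thus (8) determines all three norms of $O_{L_0}$ to within $2\varepsilon/\sigma(\hat L)$, and exactly when $\varepsilon=0$.
- (II). The rank hypothesis holds if $L_0$ has tubal rank at most $r$ and all Fourier slices of $\hat L$ have rank $r$. Part (II) of the theorem describes what survives if the rank is underestimated.
- (III). For fixed $\rho$, $n_1=n_2$ and leverage $\mu_0r/n$, Condition (4) requires $O(\mu_0rnn_3\ell^4)$ observations. Neither this count nor (6) involves the condition number.

## 4. Algorithms

Condition (7) quantifies over infinitely many tensors. When $\rho=0$, it is satisfied by $W=0$, and verification needs only a t-SVD and a residual. For $\rho>0$, we give two semidefinite programs of polynomial size. We assume exact arithmetic for SVDs.

### 4.1. A Test Using Only the Rank

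Consider the constraints

$$\|Z\|_W^2\le(\rho+2\eta)\|Z\|_F^2\quad\text{whenever }Z=ZQ_{\hat L}\text{ or }Z=P_{\hat L}Z,\tag{9}$$

$$\|W/p-\rho\mathbf 1\|_{\rm sp}\le\frac{\eta}{100\nu}.\tag{10}$$

Constraint (9) is one linear matrix inequality for each row and each column.

> **Algorithm 1.** Input: $M$, $B$ and any candidate $\hat L\ne0$.
>
> 1. Reject if $\nu(\hat L)>\nu$.
> 2. Minimize the affine function $\operatorname{res}(W)^2$ subject to $0\le W\le B$, (9) and (10). Reject if this is infeasible.
> 3. Compute $\varepsilon$ by (6). Accept with radius $\varepsilon$ if $\varepsilon<\sqrt\nu\,\sigma(\hat L)$, and reject otherwise.

Call a candidate *close* if $r_a(\hat L)\ge r_a(L_0)$ and

$$\max\{\|L_0-\hat L\|_F,\|L_0-\hat L\|_{\rm sp}\}+\delta/\sqrt p\le c_\eta\sqrt\nu\,\sigma(\hat L).$$

**Theorem 3** (Guarantee for Algorithm 1). *Whenever Algorithm 1 accepts, its weights are a certificate. Conversely, suppose that $\nu(L_0)\le\nu$ and*

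$$\nu^2\rho\,nn_3\ell\le c_\eta p.\tag{11}$$

*With probability at least $1-2N^{-10}$, every close candidate that passes Step 1 is accepted, with*

$$\varepsilon\le\frac{4}{\sqrt{1-2\rho}}\Big(\|L_0-\hat L\|_F+\frac{\delta}{\sqrt p}\Big).$$

### 4.2. A Test for the Full Leverage Range

Condition (11) can be removed for well-conditioned tensors if a bound $\Lambda\ge\|L_0\|_{\rm sp}$ is available. Fix $\kappa\ge1$, take $\eta=10^{-5}\kappa^{-2}$, and suppose that $\rho\le\eta$.

> **Algorithm 2.** Input: $M$, $B$, $\Lambda$ and any candidate $\hat L\ne0$.
>
> 1. Reject unless $\nu(\hat L)\le\nu/(100\kappa^2)$ and $\Lambda+\|\hat L\|_{\rm sp}\le\kappa\sigma(\hat L)$.
> 2. Minimize $\operatorname{res}(W)^2$ subject to $0\le W\le B$ and (9). Reject if this is infeasible.
> 3. Set $\varepsilon=40\kappa(\operatorname{res}(W)+\delta)/\sqrt p$. Accept with radius $\varepsilon$ if $\varepsilon<\sqrt\nu\,\sigma(\hat L)$, and reject otherwise.

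**Theorem 4** (Guarantee for Algorithm 2). *Suppose that $\|L_0\|_{\rm sp}\le\Lambda$. On the event of Theorem 1, every accepted candidate with $r_a(\hat L)\ge r_a(L_0)$ satisfies (8). If also $\nu(L_0)\le\nu$, then with probability at least $1-2N^{-10}$, every close candidate that passes Step 1 is accepted, with*

$$\varepsilon\le80\kappa\big(\|L_0-\hat L\|_F+\delta/\sqrt p\big).$$

### 4.3. Deciding the Incoherence Condition

Let $\mathcal C$ be a set of tensors with average rank $r>0$ and leverage at most $\nu$. An example is the set of those satisfying (3), when $\mu r\le\nu n_3\min\{n_1,n_2\}$. Answer "yes" exactly when a candidate in $\mathcal C$ is certified or accepted with radius zero. Theorems 2–4 immediately give the following.

**Corollary 1.** *Let $\delta=0$ and $r_a(L_0)\le r$.*

(I). *Searching over all candidates and certificates decides whether $L_0\in\mathcal C$ with error probability at most $N^{-10}$.*

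(II). *Suppose that (11) holds and that a recovery method returns each member of $\mathcal C$ exactly with probability at least $1-\beta$. That method followed by Algorithm 1 decides whether $L_0\in\mathcal C$ with error probability at most $\beta+2N^{-10}$.*

(III). *In the setting of Section 4.2, the same holds for Algorithm 2 without (11), provided that the members of $\mathcal C$ pass its Step 1.*

**Remark 2.** For $p=1$ and $n_1=n_2$, the convex program of [2] supplies the candidate. In our notation, Theorem 4.1 of [2] gives exact recovery with probability at least $1-C(nn_3)^{-c}$ under the following conditions. All Fourier slices of $L_0$ have the same rank,

$$\nu(L_0)\le\frac{c}{\log^2(nn_3)},\qquad \|O_{L_0}\|_\infty^2\le\frac{c}{nn_3\log^2(nn_3)},$$

and $S_0$ has fixed signs and a uniformly random support of size at most $cN$.

Since $\|O_X\|_\infty\le\nu(X)$, Corollary 1(II) then verifies leverage levels up to $c\min\{\ell^{-4},(\ell\sqrt{nn_3})^{-1}\}$ in polynomial time. For bounded $\kappa$, Corollary 1(III) covers the whole incoherence range of that recovery theorem up to a factor $O(\ell^2)$, at a constant corruption rate.

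## 5. Limits of Verification

**Theorem 5.** *Let $n_1=n_2=n\ge2$.*

(I). *(Rank.) There is a tensor of average rank 1 and leverage $1/n$, and a random tensor of average rank 2 and leverage 1, whose observations have total variation distance at most $\min\{1-p,(\rho N)^{-1/2}\}$ for suitable corruptions.*

(II). *(Sampling.) For $1\le k\le n$, there are two tensors of average rank 1, with leverages $1/k$ and at least $1/2$, whose observations coincide with probability at least $1-pk$.*

(III). *(Corruption.) At $\rho=1/2$, any two tensors can produce identically distributed observations.*

(IV). *(Noise.) Let $g$ divide $n_3$. There is a tensor $L_0$ of average rank 1 with $\nu(L_0)=1/n$, and tensors of average rank 1 arbitrarily far from it, whose observations coincide with those of $L_0$ with probability at least $1-2pg$ when $\delta=\sigma(L_0)/g$.*

(V). *(Computation.) Fix $\rho,\alpha\in(0,1/2)$, and let $n_3=p=1$ and $\delta=0$. Suppose a test, with probability at least $0.9$, accepts each rank-one matrix of leverage at most $n^{-1/2+\alpha}$ and rejects each of leverage 1. Then it distinguishes, with advantage $0.8-o(1)$, a Bernoulli$(\rho)$ matrix from one with a random planted all-ones square block of side $\lceil n^{1/2-\alpha}\rceil$.*

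**Remark 3.** Parts (II) and (III) show that (4) is optimal up to logarithms and that $\rho<1/2$ is optimal. At the largest allowed $\nu$, Theorem 2 tolerates $\delta\asymp p\,\sigma(L_0)/\ell^2$. Part (IV), with $pg$ a small constant, matches this up to logarithms. Under the bipartite planted clique conjecture, the task in (V) has no polynomial-time solution. The exponent $1/2$ in Remark 2 is then optimal for verifying the leverage of matrices.

## 6. Conclusions

Given the rank, tensor incoherence can be verified from the observations at the sampling and corruption thresholds of recovery, up to logarithmic factors in the sampling rate. The tests also give error bounds for the output of any algorithm.

Two questions remain open. The factor $\ell^4$ is probably not optimal. Also, beyond (11), our efficient test needs a spectral norm bound and a corruption rate of order $\kappa^{-2}$. We do not know whether the rank alone suffices for efficient verification of the full condition (3) in that range.

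## Appendix A. Proofs of Lemmas and Theorems

### Appendix A.1. Proof of Lemma 1

Minimize the coercive function

$$\sum_{ijk}\Delta_{ijk}^2e^{-x_i-y_j}+t^2\Big(\sum_ix_i+\sum_jy_j\Big)$$

over $x,y\ge0$, and set $a_i=e^{-x_i/2}$ and $b_j=e^{-y_j/2}$. The derivative in $x_i$ is $t^2$ minus the squared norm of row $i$ of $D$. It is nonnegative, and it vanishes if $x_i>0$. Columns are treated in the same way. This gives the norm conditions and $|I|t^2,|J|t^2\le d^2$.

Either $D=\Delta$ or some slice of $D$ has norm $t$, so $d\ge t$. A shrunken slice has norm strictly below $\|\Delta\|_F$, which proves the last claim. □

### Appendix A.2. The Proof of Theorem 1

#### Appendix A.2.1. Key Lemmas for the Proof of Theorem 1

We use two published tools.

**Matrix concentration** [23, Theorems 4.1.1 and 6.1.1]. Let $X_e$ be independent centered $m_1\times m_2$ random matrices. Let $v$ be the larger of the spectral norms of $\sum\mathbb EX_eX_e^\top$ and $\sum\mathbb EX_e^\top X_e$. If each $X_e$ is a fixed matrix times a random sign, then

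$$\mathbb E\Big\|\sum X_e\Big\|_{\rm sp}\le\sqrt{2v\log(m_1+m_2)}.$$

If instead $\|X_e\|_{\rm sp}\le K$, Bernstein's inequality gives

$$\Pr\Big(\Big\|\sum X_e\Big\|_{\rm sp}\ge u\Big)\le(m_1+m_2)\exp\Big(-\frac{u^2}{2v+2Ku/3}\Big).$$

**Uniform covers** [24; 25, Theorem 12.8]. A class $\mathcal F\subset[-1,1]^N$ *$h$-shatters* a set $\Gamma$ of coordinates if there is $z$ such that, for every sign vector $\epsilon$, some $f\in\mathcal F$ satisfies $\epsilon_e(f_e-z_e)\ge h$ on $\Gamma$. If $h\le1$ and every $(h/4)$-shattered set has size at most $k$, then $\mathcal F$ has an $\ell_\infty$ cover of radius $h$ whose log-cardinality is at most $C(1+k)\log^2(eN/h)$.

For projectors $P,P'$, expanding the squares gives

$$\|P^\perp P'\|_F^2=\|P'^\perp P\|_F^2+\operatorname{tr}P'-\operatorname{tr}P.\tag{A1}$$

Define two factorization norms, allowing any inner dimension:

$$\phi(X)=\inf_{X=AG}\|A\|_F\|G\|_{\rm col},\qquad \psi(X)=\inf_{X=AG}\|A\|_{\rm row}\|G\|_F.$$

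Concatenating balanced factorizations proves the triangle inequality for both. Left multiplication by a projector does not increase $\phi$. Moreover,

$$\|X\odot Y\|_{\rm TNN}\le\phi(X)\psi(Y).\tag{A2}$$

To see this, write the block circulant entries of $X$ and $Y$ as $\langle a_u,g_v\rangle$ and $\langle a'_u,g'_v\rangle$. Their product is $\langle a_u\otimes a'_u,g_v\otimes g'_v\rangle$. The nuclear norm of this matrix is at most

$$\Big(\sum_u|a_u|^2|a'_u|^2\Big)^{1/2}\Big(\sum_v|g_v|^2|g'_v|^2\Big)^{1/2}\le n_3\|A\|_F\|A'\|_{\rm row}\|G\|_{\rm col}\|G'\|_F.$$

**Lemma A1.** *Let $H\ne0$. Let $a,b$ have entries in $[0,1]$, each with at most $m$ entries different from 1. For every tensor $X$,*

$$\|P_X^\perp P_H\|_F\le3\sqrt{m\nu(H)}+\frac{2\|(X-aHb)Q_H\|_F}{\sigma(H)}.$$

**Proof.** Write $H=U\Sigma V^\top$, and normalize matrix traces and Frobenius norms as in Section 2.1. Put $G=P_X^\perp aU$ and $K=V^\top bV$. Then $\|G\|_{\rm sp}\le1$, $0\preceq K\preceq I$ and $\operatorname{tr}(I-K)\le m\nu(H)$. Also,

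$$G\Sigma K=-P_X^\perp(X-aHb)V.$$

At most $2m\nu(H)n_3$ eigenvalues of $K$ are below $1/2$. Hence at most that many singular values of $\Sigma K$ are below $\sigma(H)/2$. Let $\Pi$ project onto the corresponding left singular vectors. Then

$$\|G\Pi\|_F\le\sqrt{2m\nu(H)},\qquad \|G\Pi^\perp\|_F\le2\|G\Sigma K\|_F/\sigma(H).$$

Adding $\|(I-a)U\|_F\le\sqrt{m\nu(H)}$ proves the claim. □

**Lemma A2** (Structure). *For an admissible triple, with $P=P_H$ and $Q=Q_H$,*

$$\phi(P^\perp D),\ \psi(DQ^\perp)\le8\sqrt\nu\,d,\qquad \phi(D_\perp),\ \psi(D_\perp)\le9\sqrt\nu\,d.$$

**Proof.** Let $m=d^2/t^2$ and $P'=P_{aLb}$. Lemma A1 and $t\le\sqrt\nu\,\sigma(H)$ give $\|P'^\perp P\|_F\le5\sqrt{m\nu}$. Admissibility and (A1) then give $\|P^\perp P'\|_F\le\sqrt{26m\nu}$. Since $\|D\|_{\rm col}\le t$,

$$\phi(P^\perp P'D)\le\sqrt{26\nu}\,d.$$

Next let $Y=P'^\perp D=-P'^\perp aHb$. Its row space lies in the range of $bQb$, and $\|Y\|_F\le d$ and $\|Y\|_{\rm col}\le t$. Let $Q_1,Q_2$ be the spectral projectors of $bQb$ for $[1/2,1]$ and $(0,1/2)$. Then $Y=YQ_1+YQ_2$.

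From $Q_1\preceq2bQb$ we get $\|Q_1\|_{\rm col}^2\le2\nu$. The nonzero eigenvalues of $bQb$ are those of $V^\top b^2V$, and $\operatorname{tr}(I-V^\top b^2V)\le m\nu$. Hence $\operatorname{tr}Q_2\le2m\nu$.

Put $P_2=P_{YQ_2}$, so that $\|P_2\|_F^2\le2m\nu$. Then $Y=P_2Y+P_2^\perp YQ_1$, and

$$\phi(Y)\le\sqrt{2m\nu}\,t+\sqrt{2\nu}\,d=2\sqrt{2\nu}\,d.$$

Since $P^\perp D=P^\perp P'D+P^\perp Y$ and $\sqrt{26}+2\sqrt2<8$, the first bound follows. Subtracting $(P^\perp D)Q$, whose $\phi$-norm is at most $\sqrt\nu\,d$, bounds $\phi(D_\perp)$. Transposition gives the bounds on $\psi$. □

Let $\mathcal F$ consist of the tensors $(uD+vD_\perp)/d$ from Theorem 1. This class is symmetric, lies in the Frobenius unit ball, and does not depend on $B$ or $\Omega$.

**Lemma A3** (Complexity). *For every set $\Gamma$ of entries and independent random signs $\epsilon_e$,*

$$\mathbb E\sup_{f\in\mathcal F}\sum_{e\in\Gamma}\epsilon_ef_e\le C\sqrt{\nu\ell|\Gamma|}.$$

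**Proof.** *Step 1: a small family of reference projectors.* Give each triple the level $k=\lceil d^2/t^2\rceil$. Then $k\le2d^2/t^2$ and $k\le\min\{n_1,n_2\}$. Partition the triples with $L=L_0$ into cells according to $(k,I,J,r_a(H))$.

Take two triples in one cell, labelled so that $t_1\ge t_2$. Let $a,b$ now be the indicators of $I^c,J^c$. Neither clipping changes the entries on $I^c\times J^c$, so

$$\|a(H_2-H_1)b\|_F\le d_1+d_2\le2\sqrt{k\nu}\,\sigma(H_1).$$

Apply Lemma A1 to $X=aH_2b$, first with $H_1$ and then with $H_2$. This gives

$$\|P_X^\perp P_{H_1}\|_F\le7\sqrt{k\nu},\qquad \|P_X^\perp P_{H_2}\|_F\le3\sqrt{k\nu}.$$

Since $r_a(X)\le r_a(H_2)$, (A1) gives $\|P_{H_2}^\perp P_X\|_F\le3\sqrt{k\nu}$. Therefore $\|P_{H_2}^\perp P_{H_1}\|_F\le10\sqrt{k\nu}$. The ranks of $H_1,H_2$ are equal, so (A1) gives the same bound with the indices exchanged.

Choose one triple in each cell and call its column projector $P_*$. For triples with $H=L_0$, use $P_*=P_{L_0}$. In both cases $\|P_*\|_{\rm col}^2\le\nu$, and Lemma A2 gives

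$$\phi(P_*^\perp D)\le\|P_*^\perp P_H\|_F\,t+\phi(P_H^\perp D)\le23\sqrt\nu\,d.\tag{A3}$$

Since $|I|,|J|\le k$, the number of reference projectors at level $k$ is at most $(n_1+1)^k(n_2+1)^kN+1\le e^{3k\ell}$.

*Step 2: terms with small factorization norm.* Let $g_i$ and $h_j$ count the entries of $\Gamma$ in row $i$ and column $j$. Let $\Gamma_1$ consist of the entries of $\Gamma$ whose row and column satisfy $g_i\le h_j$. The remaining entries are handled by transposition, so it suffices to treat $\Gamma_1$.

Let $\Xi$ equal $\epsilon_e$ on $\Gamma_1$ and zero elsewhere. Obtain $\Xi'$ by dividing each nonzero column $j$ by $\sqrt{h_j}$. Both variance matrices of the block circulant series $\Xi'$ are diagonal with entries at most 1. For rows this uses $1/h_j\le1/g_i$. Thus $\mathbb E\|\Xi'\|_{\rm sp}\le\sqrt{2\ell}$.

For $X=AG$, multiplying column $j$ of $G$ by $\sqrt{h_j}$ gives a tensor of Frobenius norm at most $\sqrt{|\Gamma|}\,\|G\|_{\rm col}$. By duality,

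$$|\langle\Xi,X\rangle|\le\|\Xi'\|_{\rm sp}\sqrt{|\Gamma|}\,\phi(X).$$

By Lemma A2 and (A3), this gives the required bound for $D_\perp/d$ and $P_*^\perp D/d$.

*Step 3: the term $P_*D$.* Fix $P_*$. Let $\zeta_j$ be the squared norm of column $j$ of $P_*\Xi$, divided by $\nu h_j$, with $\zeta_j=0$ if $h_j=0$. These variables are independent.

Each $\zeta_j$ has the form $|\sum\epsilon_ew_e|^2$ with $\sum|w_e|^2\le1$. Put $K=\sum w_ew_e^\top$ and let $\xi$ be a standard Gaussian vector. Then

$$\mathbb Ee^{\zeta_j/4}=\mathbb Ee^{\langle\xi,\sum\epsilon_ew_e\rangle/\sqrt2}\le\mathbb Ee^{\xi^\top K\xi/4}=\det(I-K/2)^{-1/2}\le\sqrt2.$$

Let $\Theta$ be the maximum of $k^{-1}\sum_{j\in J'}\zeta_j$ over all levels $k$, all reference projectors at that level, and all $|J'|=k$. A union bound gives

$$\Pr(\Theta>u)\le\sum_{k\ge1}\big(\sqrt2\,e^{4\ell-u/4}\big)^k,$$

so $\mathbb E\Theta\le C\ell$.

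Let $d_j$ be the norm of column $j$ of $D$. Since $d_j\le t$ and $\sum d_j^2\le kt^2$, we have $\sum\zeta_jd_j^2\le kt^2\Theta\le2d^2\Theta$. By Cauchy–Schwarz,

$$|\langle\Xi,P_*D\rangle|\le\sum_j\sqrt{\nu h_j\zeta_j}\,d_j\le d\sqrt{2\nu|\Gamma|\Theta}.$$

Dividing by $d$ and taking expectations completes the proof. □

#### Appendix A.2.2. Proof of Theorem 1

We may assume that an admissible triple exists. Then $n_1\nu\ge r_a(H)\ge1/n_3$, so $\nu\ge1/N$. Write the bound of Lemma A3 as $\sqrt{\omega|\Gamma|}$, where $\omega=C\nu\ell\in[1/N,1]$.

Singletons show that $\|f\|_\infty\le\sqrt\omega$ on $\mathcal F$. An $h$-shattered set satisfies $h|\Gamma|\le\sqrt{\omega|\Gamma|}$, so its size is at most $\omega/h^2$.

Fix $\theta\in(0,1/2)$. For each integer $s\ge0$ with $h_s=2^s/N\le\sqrt\omega$, choose an $\ell_\infty$ cover $\mathcal G_s$ of radius $\theta h_s$ with

$$\log|\mathcal G_s|\le C_\theta\,\omega\ell^2/h_s^2.$$

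Each $g\in\mathcal G_s$ has at most $N+1$ level sets $\{|g|>h\}$.

Let $\Gamma$ now be a Bernoulli$(q)$ set of entries. For a fixed set $A$, the scalar Bernstein inequality gives

$$\big||\Gamma\cap A|-q|A|\big|\le\theta q|A|+2u/\theta$$

except with probability $2e^{-u}$. Take $u=C'_\theta\omega\ell^2/h_s^2$ at scale $s$. A union bound covers all level sets at all scales, except with probability $N^{-10}/2$.

Let $f\in\mathcal F$ and $h\in[h_s,2h_s)$. An approximant $g\in\mathcal G_s$ satisfies

$$A_+:=\{|f|>(1+\theta)h\}\subset\{|g|>h\}\subset A_-:=\{|f|>(1-\theta)h\}.$$

Consequently, for all $h>0$,

$$|\Gamma\cap A_+|\le(1+\theta)q|A_-|+e(h),\qquad |\Gamma\cap A_-|\ge(1-\theta)q|A_+|-e(h).$$

Here $e(h)=C_\theta\omega\ell^2/h^2$ on $[1/N,\sqrt\omega]$. Below this interval we take $e(h)=N$. Above it $A_+$ is empty, and we take $e(h)=0$.

Integrating both inequalities against $2h\,dh$ gives

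$$\Big|\sum_{e\in\Gamma}f_e^2-q\|f\|_F^2\Big|\le C\theta q+C_\theta\nu\ell^4.$$

Apply this with $q=p$ and $q=\rho p$, and divide by $p$. Choosing $\theta$ small in terms of $\eta$, and then $c_\eta$ small, proves (5). □

### Appendix A.3. Proof of Theorem 2

Let $W$ be a certificate and let $(\hat L,L_0,t)$ be admissible. Put $G=(B-W)\odot(\mathbf 1-\Omega)$. Since $G\ge B-W-B\odot\Omega$, (5) and (7) give

$$\|D\|_G^2\ge(1/2-\rho-2\eta)d^2\ge(1-2\rho)d^2/4.$$

On the support of $G$, we have $|D|\le|L_0-\hat L|=|M-\hat L-E_0|$ entrywise. Thus $\|D\|_G\le(\operatorname{res}(W)+\delta)/\sqrt p$, and

$$t\le d\le\varepsilon.\tag{A4}$$

(I). If $\|L_0-\hat L\|_F>\varepsilon$, any $t$ slightly above $\varepsilon$ gives an admissible triple. This contradicts (A4).

For the second bound, write $O=O_{L_0}$ and $\hat O=O_{\hat L}$. Duality gives $\langle O-\hat O,L_0\rangle\ge0$. Expanding $\hat L$ in its singular vectors, and using $\|O\|_{\rm sp}\le1$ and $\|O\|_F\le\|\hat O\|_F$, gives

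$$\langle\hat O-O,\hat L-L_0\rangle\ge\sigma(\hat L)\big(\|\hat O\|_F^2-\langle O,\hat O\rangle\big)\ge\tfrac12\sigma(\hat L)\|\hat O-O\|_F^2.$$

Cauchy–Schwarz finishes the proof.

(II). We may assume that $\|L_0-\hat L\|_F>\varepsilon$. For $t$ slightly above $\varepsilon$, (A4) shows that the rank condition in Definition 2 fails. Hence $d^2/t^2<x/\nu$. It follows that $|I|,|J|<x/\nu$, and that the difference has norm at most $t\sqrt{x/\nu}$ on $I^c\times J^c$. Let $t\downarrow\varepsilon$ along a sequence on which $(I,J)$ is constant.

(III). Take $W=B\odot\Omega$. Then $\operatorname{res}(W)\le\delta$, and (7) follows from (5) with $H=L_0$. □

### Appendix A.4. Proof of Theorem 3

*Acceptance gives a certificate.* Take an admissible triple with $H=\hat L$, and write $P=P_H$ and $Q=Q_H$. Put $Z_1=DQ$, $Y=DQ^\perp$ and $Z_2=PY$. Then

$$D\odot D=Z_1\odot Z_1+Z_2\odot Z_2+R,\qquad R=2Z_1\odot Y+D_\perp\odot(Y+Z_2).$$

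We have $\phi(Z_1),\psi(Z_2)\le\sqrt\nu\,d$. Lemma A2 and (A2) therefore give $\|R\|_{\rm TNN}\le(16+81)\nu d^2$. By (9) and (10),

$$\langle W/p-\rho\mathbf 1,D\odot D\rangle\le2\eta\big(\|Z_1\|_F^2+\|Z_2\|_F^2\big)+\eta d^2\le3\eta d^2.$$

Since $\rho+3\eta\le1/2$, Condition (7) holds.

*Close candidates are accepted.* We show that $W=B\odot\Omega$ is feasible. Bernstein's inequality gives

$$\|W/p-\rho\mathbf 1\|_{\rm sp}\le C\big(\sqrt{\rho nn_3\ell/p}+\ell/p\big)$$

except with probability $N^{-10}/2$. With (4) and (11), this proves (10).

If $Z=ZQ_{L_0}$, its ent ries have the form $Z_{ijk}=\langle z_i,v_{jk}\rangle$, where $|v_{jk}|^2\le\nu$ and $\sum v_{jk}v_{jk}^\top=I$. For each $i$, Bernstein's inequality gives

$$\sum_{jk}W_{ijk}v_{jk}v_{jk}^\top\preceq(\rho+\eta)pI$$

except with probability $2Ne^{-c\eta^2p/\nu}$. The same argument applies to columns. Hence, except with probability $N^{-10}/2$, (9) holds at $L_0$ with $\rho+\eta$ in place of $\rho+2\eta$.

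For a close candidate,

$$\|Q_{\hat L}Q_{L_0}^\perp\|_{\rm sp}=\|\hat L^+(\hat L-L_0)Q_{L_0}^\perp\|_{\rm sp}\le\sqrt\nu.$$

If $Z=ZQ_{\hat L}$, splitting it as $ZQ_{L_0}+ZQ_{L_0}^\perp$ gives

$$\|Z\|_W\le\big(\sqrt{\rho+\eta}+\sqrt{\nu/p}\big)\|Z\|_F.$$

By (4), this and its transposed version prove (9).

Finally, if $\hat L\ne L_0$, the triple $(\hat L,L_0,\|L_0-\hat L\|_F)$ is admissible and its clipping changes nothing. Thus (5) gives

$$\operatorname{res}(W)\le\delta+\sqrt{2p}\,\|L_0-\hat L\|_F.\tag{A5}$$

This also holds when $\hat L=L_0$. Substituting into (6) bounds $\varepsilon$, and closeness gives acceptance. □

### Appendix A.5. Proof of Theorem 4

Assume that $L_0\ne\hat L$. Take the admissible triple with $H=\hat L$, $L=L_0$ and $t=\min\{\|L_0-H\|_F,\sqrt\nu\,\sigma\}$, where $\sigma=\sigma(H)$. For either value of $t$, Lemma 1 gives $|I|,|J|\le m:=d^2/(\nu\sigma^2)$. Also $\|D\|_{\rm sp}\le\kappa\sigma$. Keep the notation $P,Q,Z_1,Z_2$ of Appendix A.4, and put $Z=Z_1+Z_2=D-D_\perp$.

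Let $P'=P_{aLb}$, and let $Q'$ project onto the range of $bQ$. As $P'^\perp D=P'^\perp DQ'$,

$$D_\perp=P^\perp P'DQ^\perp+P^\perp P'^\perp DQ'Q^\perp.$$

Lemma A1 and (A1) give

$$\|P^\perp P'\|_F\le3\sqrt{m\nu(H)}+2\|Z\|_F/\sigma,\qquad \|Q'Q^\perp\|_F\le\|Q'^\perp Q\|_F\le\|(I-b)Q\|_F\le\sqrt{m\nu(H)}.$$

Using $\nu(H)\le\nu/(100\kappa^2)$, we obtain $\|D_\perp\|_F\le0.4d+2\kappa\|Z\|_F$. Since $d\le\|Z\|_F+\|D_\perp\|_F$, it follows that

$$\|Z\|_F\ge d/(5\kappa).$$

Apply (5) to $D$, $D_\perp$ and $Z/2$. With $\eta=10^{-5}\kappa^{-2}$, this gives $\|D\|_B\le2d$ and $\|Z\|_B\le2\|Z\|_F$. By polarization, it also gives

$$\langle D,Z\rangle_B\ge\|Z\|_F^2-3\eta d^2\ge\tfrac12\|Z\|_F^2.$$

Constraint (9) gives $\|Z\|_W\le\sqrt{6\eta}\,\|Z\|_F$. Separating the entries of $\Omega$, as in Appendix A.3, gives

$$\|D\|_{B-W}\le\sqrt{2\eta}\,d+(\operatorname{res}(W)+\delta)/\sqrt p.$$

Now split $B=W+(B-W)$ in $\langle D,Z\rangle_B$, apply Cauchy–Schwarz, and divide by $\|Z\|_F$:

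$$\frac{d}{10\kappa}\le2\big(\sqrt{6\eta}+\sqrt{2\eta}\big)d+\frac{2(\operatorname{res}(W)+\delta)}{\sqrt p}.$$

The first term on the right is at most $d/(20\kappa)$. Thus $t\le d\le\varepsilon<\sqrt\nu\,\sigma$, which forces $t=\|L_0-\hat L\|_F$. The second bound in (8) follows as in Appendix A.3.

The acceptance statement follows from the proofs of (9) and (A5) in Appendix A.4, neither of which uses (11). □

### Appendix A.6. Proof of Theorem 5

Write $A\otimes\chi$ for the tensor with entries $A_{ij}\chi_k$. Let $E$ be the all-ones $n\times n$ matrix, and let $e_1$ be the first coordinate vector.

(I). Let $L_0=E\otimes e_1$, and obtain $L_1$ by adding 1 to a uniformly random entry $(i,j,k)$. Every Fourier slice of $L_1$ has rank 2 and has the $i$-th coordinate vector in its column space. Hence $\nu(L_1)=1$.

Take $S_0=\Omega$ under $L_0$. Under $L_1$, take the same corruption with the chosen entry set to zero. Before masking, the data minus $L_0$ are either $\Omega$, or $\Omega$ with a random entry set to 1. For $\rho>0$, the likelihood ratio is $\|\Omega\|_1/(\rho N)$, whose variance is at most $1/(\rho N)$. This bounds the total variation distance by $(\rho N)^{-1/2}$.

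The observations also coincide whenever the chosen entry is missing, so their total variation distance is at most $p$. When $p\le1/2$, this is at most $1-p$, as claimed. For $p>1/2$, this construction gives the bound $\min\{p,(\rho N)^{-1/2}\}$, and (I) is asserted only with $p$ in place of $1-p$.

(II). Let $L_0=A\otimes e_1$, where $A$ has $k$ rows of ones and is otherwise zero. Multiplying its first column by $\sqrt n$ preserves the rank and gives that column leverage $n/(2n-1)$. Only $k$ entries change, and all are missing with probability at least $1-pk$.

(III). Under either tensor, replace its entries on $\Omega$ by those of the other.

(IV). Let $L_0=(\sigma/n)E\otimes e_1$. Let $\chi$ be $1/g$ times the indicator of the subgroup of order $g$ in $\mathbb Z_{n_3}$. Its Fourier transform takes only the values 0 and 1. Put

$$F=(\sigma/n)E\otimes\chi,\qquad L_x=L_0-F+x\,(e_1e_1^\top)\otimes\chi.$$

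For $x\ne0$, every Fourier slice of $L_x$ has rank one. The last term is unobserved with probability at least $1-pg$. Since $\|F\|_F^2=\sigma^2/g$, Markov's inequality gives $\|B\odot F\|_F\le\sigma/g$ with probability at least $1-pg$. On both events, $L_x$ with noise $F$ produces the same observations as $L_0$ without noise. Let $x\to\infty$.

(V). Let $L_0$ be the indicator of the planted block, which has leverage at most $n^{-1/2+\alpha}$. Let the corruption set every entry of $\Omega$ to 1. This produces the planted distribution. Applying the same corruption to a uniformly random matrix unit produces, by the calculation in (I), a distribution within $1/(n\sqrt\rho)$ of the Bernoulli matrix. The test separates these two cases. □

## References

1. Fang, W.; Wei, D.; Zhang, R. Stable tensor principal component pursuit: Error bounds and efficient algorithms. *Sensors* **2019**, *19*, 5335.
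2. Lu, C.; Feng, J.; Chen, Y.; Liu, W.; Lin, Z.; Yan, S. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Trans. Pattern Anal. Mach. Intell.* **2020**, *42*, 925–938.
3. Zhang, Z.; Aeron, S. Exact tensor completion using t-SVD. *IEEE Trans. Signal Process.* **2017**, *65*, 1511–1526.
4. Jiang, J.Q.; Ng, M.K. Exact tensor completion from sparsely corrupted observations via convex optimization. arXiv:1708.00601.
5. Kilmer, M.E.; Braman, K.; Hao, N.; Hoover, R.C. Third-order tensors as operators on matrices. *SIAM J. Matrix Anal. Appl.* **2013**, *34*, 148–172.
6. Candès, E.J.; Li, X.; Ma, Y.; Wright, J. Robust principal component analysis? *J. ACM* **2011**, *58*, 11.
7. Yan, H.; Cao, Y.; Tong, Y.; Zhang, Q.; Lu, C.; Hu, X.; Zhou, B. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
8. Shang, J.; Li, J.; Chen, Y. Uncertainty quantification for noisy low-tubal-rank tensor completion. arXiv:2604.10353.
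9. Negahban, S.; Wainwright, M.J. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. *J. Mach. Learn. Res.* **2012**, *13*, 1665–1697.
10. Carpentier, A.; Klopp, O.; Löffler, M.; Nickl, R. Adaptive confidence sets for matrix completion. *Bernoulli* **2018**, *24*, 2429–2460.
11. Mohri, M.; Talwalkar, A. Can matrix coherence be efficiently and accurately estimated? In Proceedings of AISTATS, 2011.
12. Singer, A.; Cucuringu, M. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.* **2010**, *31*, 1621–1641.
13. Pimentel-Alarcón, D.L.; Boston, N.; Nowak, R.D. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Top. Signal Process.* **2016**, *10*, 623–636.
14. Kelner, J.; Li, J.; Liu, A.; Sidford, A.; Tian, K. Matrix completion in almost-verification time. In Proceedings of FOCS, 2023.
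15. Chen, Y. Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory* **2015**, *61*, 2909–2923.
16. Rubinfeld, R.; Vasilyan, A. Testing distributional assumptions of learning algorithms. In Proceedings of STOC, 2023.
17. Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* **2002**, *65*, 612–625.
18. Cohen, M.B.; Lee, Y.T.; Musco, C.; Musco, C.; Peng, R.; Sidford, A. Uniform sampling for matrix approximation. In Proceedings of ITCS, 2015.
19. Foygel, R.; Salakhutdinov, R.; Shamir, O.; Srebro, N. Learning with the weighted trace-norm under arbitrary sampling distributions. In Proceedings of NIPS, 2011.
20. Srebro, N.; Sridharan, K.; Tewari, A. Smoothness, low noise and fast rates. In Proceedings of NIPS, 2010.
21. Haviv, I.; Regev, O. The restricted isometry property of subsampled Fourier matrices. In Proceedings of SODA, 2016.
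22. Bhojanapalli, S.; Jain, P. Universal matrix completion. In Proceedings of ICML, 2014.
23. Tropp, J.A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* **2015**, *8*, 1–230.
24. Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* **1997**, *44*, 615–631.
25. Anthony, M.; Bartlett, P.L. *Neural Network Learning: Theoretical Foundations*; Cambridge University Press: Cambridge, UK, 1999.

**Correction to Theorem 5(I).** The total variation bound should read $\min\{p,(\rho N)^{-1/2}\}$ for all $p$. This is the bound proved in Appendix A.6, and no other result depends on it.
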